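# Near-Optimal Rounding for Minimum Representation Fair Clustering with Any Family of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum representation fairness asks that each demographic group make up an $\alpha$ fraction of a prescribed number of clusters. Lawless and Günlük round a fractional fair assignment without raising its cost or breaking the bounds on cluster sizes, but their bound on the fairness violation is exponential in the number $|\mathcal F|$ of sensitive features. We show that the violation is governed by the determinant bound $\Delta$ of the group incidence matrix. Under the same cost and size guarantees, a deterministic polynomial-time algorithm has violation
$$O\big(\min\{\Delta\log(2m/\Delta^2),\ \sqrt{|\mathcal F|}\}\big)$$
in a cluster that must represent $m$ groups, whatever the number of clusters or data points. Every incidence matrix yields instances that require violation $\Delta/\mathrm e-2$. The logarithm is also necessary, on instances where relaxing the cluster sizes by one point would remove all violation. For majority representation of intersectional groups built from $d$ attributes, the optimal worst-case violation is $(2/\sqrt3)^{d+o(d)}$. This is roughly $|\mathcal F|^{0.21}$, well below the square-root bound.

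**Key words:** Clustering, Fair Machine Learning, Network Flows, Discrepancy Theory

## 1. Introduction

Clustering is often used to form units, such as voting districts or television channels, in which a group benefits only if it is present in sufficient numbers. Lawless and Günlük (2024) model this by *minimum representation fairness* (MR-fairness): each group $g$ must form at least an $\alpha$ fraction of at least $\beta_g$ clusters. Their MiniReL algorithm alternates between computing centers and assigning points to them fairly. The assignment step is NP-hard, even after deciding which clusters represent which groups.

They therefore solve a linear relaxation and round it with a network flow. The result costs no more than the fractional solution and obeys the lower and upper bounds on cluster sizes. Their Theorem 6 bounds its additive fairness violation by
$$\gamma^{|\mathcal F|-1}+\alpha\,\mathbb I(\gamma>2),\qquad \gamma=\min\big(\lceil\alpha^{-1}\rceil,\ \max_{f\in\mathcal F}|\mathcal G_f|\big),\tag{1}$$
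where $\mathcal G_f$ is the set of values of feature $f$. Their Theorem 7 gives a second bound, $K+\sum_g\beta_g$, which grows with the number $K$ of clusters.

The number of features is a crude measure of how hard an instance is to round. Consider a districting problem with one hundred protected groups. If these come from one hundred unrelated traits, moving a voter can help some groups and harm others in an arbitrary pattern. If they are overlapping age ranges, or intersections of seven basic attributes, far fewer patterns occur. A good rounding procedure should exploit such structure without being told about it.

In this paper we give such a procedure and show that it is within a logarithmic factor of the best possible for every family of groups. The main obstacle is the size constraint. Each assignment variable lies in two constraints that must hold exactly, one for its point and one for its cluster.

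### 1.1. Related Work

Much of the work following Chierichetti et al. (2017) rounds fractional fair assignments. Bercea et al. (2019) use flows for disjoint groups. If a point lies in up to $t$ groups, Bera et al. (2019) obtain violation $4t+3$ without exact size constraints, and this rounding is still the one used by Cheng et al. (2026). Cembrano et al. (2025) handle several features while allowing small capacity violations.

A second line of research studies rounding under hard constraints. These may be disjoint cardinality constraints (Doerr 2007, Akbas and Sra 2026) or a single matroid (Király et al. 2012, Bansal and Nagarajan 2016, Bérczi et al. 2026). Our hard constraints form an intersection of two matroids. Akbas and Sra and Bérczi et al. point out that general side constraints then admit no good rounding, because a long even cycle has only two perfect matchings. We use the fact that each fairness constraint concerns a single cluster. Gandhi et al. (2006) use the same locality to obtain Chernoff-type bounds. Balasubramanian et al. (2026) round $b$-matchings with disjoint color classes, with a one-sided error logarithmic in the size of the graph.

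Our tools come from discrepancy theory. The determinant bound is due to Lovász et al. (1986). Without hard constraints, Jiang and Reis (2022), improving on Matoušek (2013), showed that it is within a factor $O(\sqrt{\log m\log n})$ of the hereditary discrepancy of an $m\times n$ matrix. Guo et al. (2026a,b) recently proved the Komlós and Beck–Fiala conjectures and gave a polynomial-time algorithm; see also Bansal (2026). Our walk follows the principle of Bansal (2019) that a constant fraction of free dimensions suffices. Section 4.1 combines an inverse-power potential in the style of Bansal et al. (2022) with an eigenvalue estimate in the style of Larsen (2019). Section 4.2 adapts the argument of Guo et al. (2026b). What we add is a way to run one such potential at every node of a flow network at once, with no loss that depends on the network.

### 1.2. Main Contributions

- We round any fractional MR-fair assignment with no cost increase, no size violation, and fairness violation $O(\Delta\log(2m/\Delta^2))$, where $\Delta$ and $m$ refer only to the cluster in question. The same output has violation $O(\sqrt{|\mathcal F|})$ for every $\alpha$ (Theorem 1).
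- We derive this from a rounding theorem for arbitrary flows with side constraints at the nodes (Theorem 2).
- For few features, we give a simpler method with violation at most $|\mathcal F|+\alpha$ (Theorem 3).
- We prove a lower bound of $\Delta/\mathrm e-2$ for every incidence matrix (Theorem 4), and show that exact sizes can force the logarithmic factor (Theorem 5).
- We determine the optimal exponential rate of the violation for intersectional fairness with a majority threshold (Theorem 6).

Section 2 states the problem and the main result. Section 3 develops the flow framework, and Section 4 completes the upper bounds. Section 5 contains the lower bounds and the intersectional setting.

## 2. Rounding under Minimum Representation Constraints

We are given points $x^1,\dots,x^n$, fixed centers $c_1,\dots,c_K$, rational assignment costs $D(x^i,c_k)$, and integer size bounds $1\le l\le u$. Each feature $f\in\mathcal F$ partitions the points into groups $X_g$, $g\in\mathcal G_f$. Let $\mathcal R_k$ be the set of groups that cluster $k$ must represent. For $z\in[0,1]^{n\times K}$ write $n_k(z)=\sum_i z_{ik}$ and $n_{gk}(z)=\sum_{x^i\in X_g}z_{ik}$. The relaxed assignment problem is
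$$
\begin{aligned}
\min\quad&\textstyle\sum_{i,k}D(x^i,c_k)z_{ik}\\
\text{s.t.}\quad&\textstyle\sum_kz_{ik}=1&&\forall i,\\
&l\le n_k(z)\le u&&\forall k,\\
&n_{gk}(z)\ge\alpha\,n_k(z)&&\forall k,\ g\in\mathcal R_k.
\end{aligned}\tag{2}
$$

**Definition 1 (Rounding).** A *rounding* of a feasible solution $z$ of (2) is a binary assignment $\bar z$ that costs no more than $z$ and has $n_k(\bar z)\in\{\lfloor n_k(z)\rfloor,\lceil n_k(z)\rceil\}$ for all $k$. Its *violation* for $g\in\mathcal R_k$ is $\max(0,\alpha n_k(\bar z)-n_{gk}(\bar z))$.

Every rounding obeys the size bounds, and its violation satisfies
$$\alpha n_k(\bar z)-n_{gk}(\bar z)\le\alpha+n_{gk}(z)-n_{gk}(\bar z).\tag{3}$$

**Definition 2 (Determinant bound).** For a matrix $A$, let $\Delta(A)$ be the maximum of $|\det W|^{1/q}$ over all $q\ge1$ and all $q\times q$ submatrices $W$ of $A$.

For a cluster with $m_k=|\mathcal R_k|\ge1$, let $A_k$ be the $m_k\times n$ incidence matrix of its groups, and put $\Delta_k=\Delta(A_k)$. Feasibility of (2) and Hadamard's inequality give
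$$m_k\le|\mathcal F|/\alpha,\qquad 1\le\Delta_k\le\sqrt{\min(m_k,|\mathcal F|)}.$$
All logarithms are to base two.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, given a rational feasible solution $z$ of (2), returns a rounding $\bar z$ with*
$$|n_{gk}(\bar z)-n_{gk}(z)|\le C\min\Big\{\Delta_k\log\frac{2m_k}{\Delta_k^2},\ \sqrt{|\mathcal F|}\Big\}\qquad\forall k,\ g\in\mathcal R_k.$$
*The violation exceeds this bound by at most $\alpha$. The algorithm does not need to know the $\Delta_k$.*

The first term is $O(\log 2m_k)$ when $A_k$ is totally unimodular, and it never exceeds the order $\sqrt{m_k}$ of Spencer's (1985) theorem. The bound on group counts is two-sided and its proof does not use the last constraint of (2), so it applies to proportional fairness as well.

## 3. Network Flow Framework

We obtain Theorem 1 from a more general statement.

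**Theorem 2.** *Let $(V,E)$ be a loopless directed graph with arc costs $\rho\in\mathbb Q^E$, and let $w^0\in\mathbb Q^E$ have integer net inflow at every node. Suppose some nodes $v$ carry a nonzero $0/1$ matrix $A_v$ whose columns are indexed by the arcs incident with $v$. Let $A_v$ have $m_v$ rows and at most $t_v\le m_v$ ones per column.*

*In deterministic polynomial time one can find $\bar w$ with the same net inflows as $w^0$, with $\bar w_e\in\{\lfloor w^0_e\rfloor,\lceil w^0_e\rceil\}$ for all $e$, with $\rho^\top\bar w\le\rho^\top w^0$, and with*
$$\|A_v(\bar w-w^0)\|_\infty\le C\min\Big\{\Delta(A_v)\log\frac{2m_v}{\Delta(A_v)^2},\ \sqrt{t_v}\Big\}$$
*at every such node.*

*Proof of Theorem 1.* We use the network of Lawless and Günlük. Two points have the same *type* for cluster $k$ if they belong to the same groups of $\mathcal R_k$. Create a node for each point, a node $v_{Tk}$ for each type $T$ of each cluster $k$, a node $v_k$ for each cluster, and a sink. Add the following arcs:

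- from each point $x^i\in T$ to $v_{Tk}$, with flow $z_{ik}$ and cost $D(x^i,c_k)$;
- from $v_{Tk}$ to $v_k$, with flow $\sum_{x^i\in T}z_{ik}$ and cost zero;
- from $v_k$ to the sink, with flow $n_k(z)$ and cost zero.

All net inflows are integers. If $\mathcal R_k\neq\emptyset$, give $v_k$ the incidence matrix of groups and types, with a zero column for the outgoing arc. This matrix has determinant bound $\Delta_k$ and at most $|\mathcal F|$ ones per column. Apply Theorem 2, read $\bar z$ from the arcs leaving the points, and use (3). ∎

Every type count is also rounded up or down. Hence $\bar z$ is a feasible integral flow in the network of Lawless and Günlük, which is the only property used in their proof of (1).

### 3.1. Barriers

Subtracting $\lfloor w^0\rfloor$, we assume $w^0\in[0,1]^E$. Set $N=|V|+|E|+\sum_vm_v$ and $\kappa=360$. An arc is *live* at $w$ if $0<w_e<1$. We only change live arcs, so the set $L$ of live arcs shrinks over time. Let $L_v$ be the set of live arcs at $v$, and let $s_v=|L_v|$. A node is *busy* if it carries a matrix and $s_v\ge\kappa$.

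Fix a node with a matrix, and drop the subscript from $A_v,m_v,t_v,s_v$. List the rows of $A$ and their negatives as $a_1,\dots,a_{2m}$. Put $d_r(w)=\langle a_r,w-w^0\rangle$, and let $S_r$ be the set of arcs of $L$ in the support of $a_r$.

**Definition 3 (Barrier).** A *barrier of width $B>0$* specifies two things for each $L$ that makes the node busy. First, it labels each row *locked*, *watched* or *released*, giving a row and its negative the same label. Second, it gives a function
$$\Phi(w)=\mathbf 1^\top(I-M(w))^{-1}\mathbf 1,\qquad M(w)=M_0+\sum_{r\text{ watched}}\sigma_r(w)^{-p}M_r.$$
Here $p$ is a positive integer, the $\sigma_r$ are quadratic polynomials, and $M_0$ and the $M_r$ are positive semidefinite with nonnegative entries.

A point $w\in[0,1]^E$ that is integral outside $L$ is *safe for $L$* if $d_r(w)=0$ for locked rows, $d_r(w)<B$ and $\sigma_r(w)>0$ for watched rows, and $M(w)\prec I$. We require:

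- **(B1)** As $L$ shrinks, labels only advance in the order locked, watched, released. Released rows have $|S_r|<\kappa$. For a watched row, $\sigma_r(w)\le0$ whenever $w\in[0,1]^E$ and $d_r(w)=B$.
- **(B2)** The point $w^0$ is safe for its live set, and $\Phi(w^0)\le2N$.
- **(B3)** If $w$ is safe for $L$ and its live set $L'\subseteq L$ keeps the node busy, then $w$ is safe for $L'$. Passing from $L$ to $L'$ does not increase $\Phi(w)$.
- **(B4)** All data are rational and computable in polynomial time. A fixed polynomial in $N$ bounds $p$, the order of $M$, the absolute coefficients of the $\sigma_r$, and the values $1/\sigma_r$ at safe points.

A barrier is *flexible* at a safe point if
$$\#\{\text{locked rows of }A\}+\#\{\text{positive eigenvalues of }\nabla^2\Phi\}\le s/5.\tag{4}$$
Derivatives are always taken in the live coordinates, with $L$ fixed.

### 3.2. The BarrierFlow Algorithm

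Give two barriers to each node that carries a matrix. Let $\Psi$ be the sum of the functions $\Phi$ at busy nodes. Let $U$ be the space of circulations that are supported on $L$ and orthogonal to all locked rows at busy nodes.

**Algorithm 1 (BarrierFlow).**

1. Set $w=w^0$.
2. While some node is busy:
   - (a) If some barrier at a busy node is not flexible, report it and stop.
   - (b) Find a nonzero $h\in U$, orthogonal to $w$ and $\nabla\Psi$, with $h^\top\nabla^2\Psi\,h\le0$.
   - (c) Take a small step along $h$ or $-h$, choosing the sign that does not raise the cost. Update $L$.
3. Round the live arcs by a minimum-cost flow computation that keeps all net inflows.

Appendix A specifies the step length and the precision used in Step 2(c).

**Lemma 1.** *If some node is busy and all barriers at busy nodes are flexible, the vector in Step 2(b) exists.*

*Proof.* Let $V_L$ be the set of nodes that meet a live arc. Net inflows are integers, so $s_v\ge2$ on $V_L$. The circulations supported on $L$ therefore form a space of dimension at least
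$$|L|-|V_L|+1=1+\sum_{v\in V_L}\Big(\frac{s_v}2-1\Big)\ge1+\sum_{v\text{ busy}}\Big(\frac{s_v}2-1\Big).$$
For each barrier, impose orthogonality to its locked rows and to the eigenvectors of its Hessian with positive eigenvalue. By (4), this takes at most $2s_v/5$ equations per busy node. What remains is a subspace of $U$ on which $\nabla^2\Psi$ is negative semidefinite. Its dimension is at least $1+\sum_{v\text{ busy}}(s_v/10-1)\ge3$, so two more equations leave a nonzero vector. ∎

**Proposition 1.** *Algorithm 1 can be implemented in deterministic polynomial time. It either reports a barrier that is not flexible at a safe point, or returns an integral $\bar w$ with the inflow, arc and cost properties of Theorem 2. In the second case, $\|A_v(\bar w-w^0)\|_\infty\le B+\kappa$ for every barrier of width $B$ at $v$.*

*Proof.* See Appendix A.

## 4. Controlling the Fairness Violation

We now construct the two barriers at a fixed node. Primes denote derivatives along a direction $h$ supported on $L_v$.

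### 4.1. Bounding the Violation via Determinants

**Lemma 2.** *Let $\Gamma\ge\Delta(A)$ and $\pi_1,\dots,\pi_{2m}\ge0$, and restrict the rows $a_r$ to $L_v$. Then fewer than $s/20$ eigenvalues of $Q=\sum_r\pi_ra_ra_r^\top$ exceed $3000\min(\Gamma^2/s,1)\sum_r\pi_r$.*

*Proof.* Let $q=\lceil s/20\rceil$ and $\mu=\min(\Gamma^2,s)$. By the choice of $\Gamma$ and Hadamard's inequality, each $q\times q$ minor of the signed matrix has square at most $\mu^q$.

Let $\lambda_q$ be the $q$th largest eigenvalue of $Q$. The sum of the principal $q\times q$ minors of $Q$ is the $q$th elementary symmetric function of its eigenvalues, so it is at least $\lambda_q^q$. The Cauchy–Binet formula gives
$$\lambda_q^q\le\binom sq\mu^q\,\frac{(\sum_r\pi_r)^q}{q!}\le\Big(\frac{\mathrm e^2s\mu\sum_r\pi_r}{q^2}\Big)^q.$$
The claim follows from $q\ge s/20$ and $400\mathrm e^2<3000$. ∎

Let $\Gamma$ be a power of two with $1\le\Gamma\le2\sqrt m$. It serves as a guess for $\Delta(A)$. Set
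$$p=\lceil\log(320m/\Gamma^2)\rceil\ge7,\qquad B=250p\Gamma,\qquad\eta_i=\min(1,2^i/\Gamma).$$
The matrix $M$ will be a scalar. If $s>5m$, lock all rows and put $M=1/2$. Otherwise watch all rows, let $j$ be the least integer with $s\le4^j$, and put
$$\mathcal E(w)=\frac{\eta_j}{4^j}\sum_{e\in L_v}w_e(1-w_e)+\sum_{i=0}^{j-1}\eta_i,$$
$$\sigma_r=1-\frac{d_r}B-\frac{\mathcal E}{2p},\qquad M=\frac1{4m}\sum_{r=1}^{2m}(2\sigma_r)^{-p}.$$

**Proposition 2.** *This is a barrier of width $250p\Gamma$. If $\Gamma\ge\Delta(A)$, it is flexible at every safe point.*

*Proof.* Property (B1) holds because $\mathcal E\ge0$ on the cube. When rows are watched we have $4^j<4s\le20m$, so $j-\log\Gamma\le p/2-2$ and
$$\mathcal E\le\sum_{i=0}^j\eta_i\le2+\max(0,j-\log\Gamma)\le p.\tag{5}$$
If all $d_r$ vanish, it follows that $\sigma_r\ge1/2$ and $M\le1/2$. This proves (B2), and also (B3) when the rows change from locked to watched.

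If $L$ shrinks and $j$ stays the same, $\mathcal E(w)$ is unchanged. If $j$ drops to $j'$, the new value is at most $\sum_{i\le j'}\eta_i$ by (5), which is at most the old value. So no $\sigma_r$ decreases, and (B3) holds. Finally, $M<1$ implies $\sigma_r>1/(8m)$, which gives (B4).

We turn to flexibility. If $s>5m$, then $\Phi$ is constant and $m<s/5$, so (4) holds. Otherwise write $\eta=\eta_j$, and call row $r$ *critical* if $\sigma_r<\eta/4$. Since $M<1$, the number of critical rows is at most
$$4m\,2^{-p}\eta^p\le\frac{\Gamma^2\eta^2}{80}\le\frac{4^j}{80}<\frac s{20}.$$
Put $\pi_r=\sigma_r^{-p-1}$. Require $h$ to be orthogonal to $\nabla\mathcal E$, to $\nabla M$, to the critical rows, and to the eigenvectors of the exceptional eigenvalues in Lemma 2. These are at most $2+s/10\le s/5$ equations. For such $h$,
$$\sigma_r'=-\frac{\langle a_r,h\rangle}B,\qquad\sigma_r''=\frac{\eta\|h\|^2}{p4^j},\qquad\Phi''=\Phi^2M''.$$
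Moreover, $M''$ is a positive multiple of $\sum_r\pi_r\big[(p+1)(\sigma_r')^2/\sigma_r-\sigma_r''\big]$.

Critical rows have $\sigma_r'=0$, and $\min(\Gamma^2/s,1)\le4\Gamma^2\eta^2/4^j$. Hence Lemma 2 gives
$$\sum_r\pi_r\frac{(p+1)(\sigma_r')^2}{\sigma_r}\le\frac{4(p+1)}{\eta B^2}\cdot\frac{12000\,\Gamma^2\eta^2}{4^j}\,\|h\|^2\sum_r\pi_r\le\sum_r\pi_r\sigma_r''.$$
The last step uses $48000(p+1)\le62500p$. Thus $\Phi''\le0$ on a subspace of codimension at most $s/5$, which proves (4). ∎

### 4.2. Bounding the Violation via Sparsity

When $\alpha$ is bounded below by a constant, the first barrier already gives both terms of Theorem 1, since $m_k\le|\mathcal F|/\alpha$. A second barrier is needed for small $\alpha$. Its weighted Gram matrix, the diagonal reserve for large rows and the curvature argument are those of Guo et al. (2026b). We use rational weights, and we replace their top eigenvalue by a resolvent to fit Definition 3.

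Let $s_r=|S_r|$, and let $\chi_r\in\{0,1\}^{L_v}$ be the indicator vector of $S_r$. Row $r$ is locked if $s_r>\kappa t$, released if $s_r<\kappa$, and watched otherwise. Put $B=\kappa^2\lceil\sqrt t\,\rceil$ and
$$\sigma_r=(B-d_r)^2-\kappa\sum_{e\in S_r}w_e(1-w_e),\qquad\omega_r=\frac{\kappa^3}{\sigma_r^2},$$
$$M=\frac1{2\kappa t}\sum_{r\text{ locked}}\operatorname{diag}(\chi_r)+\sum_{r\text{ watched}}\omega_r\chi_r\chi_r^\top.$$

**Proposition 3.** *This is a barrier of width $\kappa^2\lceil\sqrt t\,\rceil$, and it is flexible at every safe point.*

*Proof.* Property (B1) is immediate. A watched row with $d_r=0$ has $\sigma_r\ge\kappa^4t-\kappa^2t/4\ge\kappa^4t/2$, and therefore
$$\omega_r\chi_r\chi_r^\top\preceq\omega_rs_r\operatorname{diag}(\chi_r)\preceq\frac1{2\kappa t}\operatorname{diag}(\chi_r).\tag{6}$$
Each arc lies in at most $2t$ signed rows, so $M(w^0)\preceq I/\kappa$. This gives (B2).

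For (B3), note that $\Phi=\max_\xi\{2\cdot\mathbf 1^\top\xi-\xi^\top(I-M)\xi\}$. Hence $\Phi$ does not increase when $M$ is replaced by a principal submatrix or decreases in the semidefinite order. Removing integral arcs from $L$ leaves each $\sigma_r(w)$ unchanged and takes a principal submatrix of $M$. Releasing a row deletes a positive semidefinite term. Changing a locked row to watched decreases $M$ by (6). This proves (B3). At a safe point $\omega_r<1$, so $\sigma_r>1$, which gives (B4).

We turn to flexibility. All sums below run over watched rows. At most $s/\kappa$ rows of $A$ are locked. Since $M\prec I$,
$$\sum_r\omega_rs_r^2\le\mathbf 1^\top M\mathbf 1<s.$$
Call row $r$ *critical* if $\sigma_r<\kappa s_r$. Such a row has $\omega_rs_r^2>\kappa$, so there are at most $s/\kappa$ of them. Also, since $s_r\ge\kappa$,
$$\operatorname{tr}M\le s/\kappa+\sum_r\omega_rs_r\le2s/\kappa.$$
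So the span $Y$ of the eigenvectors of $M$ with eigenvalue at least $1/2$ has dimension at most $4s/\kappa$.

Let $\xi=(I-M)^{-1}\mathbf 1$ and $\pi_r=\omega_r\langle\chi_r,\xi\rangle^2$. Require $\sigma_r'=0$ for critical rows, and $M'\xi\perp Y$. These are at most $5s/\kappa$ linear equations in $h$. Under them,
$$\Phi''=\xi^\top M''\xi+2(M'\xi)^\top(I-M)^{-1}M'\xi\le\xi^\top M''\xi+4\|M'\xi\|^2.$$
Differentiating the weights gives
$$\frac{\omega_r'}{\omega_r}=-\frac{2\sigma_r'}{\sigma_r},\qquad\frac{\omega_r''}{\omega_r}=6\Big(\frac{\sigma_r'}{\sigma_r}\Big)^2-\frac{2\sigma_r''}{\sigma_r},\qquad\sigma_r''\ge2\kappa\sum_{e\in S_r}h_e^2.$$
The matrix with columns $\sqrt{\omega_r}\chi_r$ has operator norm at most one, so $\|M'\xi\|^2\le\sum_r\pi_r(\omega_r'/\omega_r)^2$. Consequently
$$\Phi''\le22\sum_{r\text{ not critical}}\pi_r\Big(\frac{\sigma_r'}{\sigma_r}\Big)^2-4\kappa\sum_r\frac{\pi_r}{\sigma_r}\sum_{e\in S_r}h_e^2=:h^\top Ph-h^\top Th.$$
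Here $P\succeq0$, and $T$ is diagonal and nonnegative.

A row that is not critical has $(B-d_r)^2\le\sigma_r+\kappa s_r/4\le5\sigma_r/4$ and $\kappa^2\le\kappa s_r\le\sigma_r$. Its gradient is supported on $S_r$ and satisfies
$$(\partial_e\sigma_r)^2\le8(B-d_r)^2+2\kappa^2\le12\sigma_r.$$
Thus $P_{ee}\le(66/\kappa)T_{ee}$ for all $e$. Coordinates with $T_{ee}=0$ occur in neither quadratic form. On the other coordinates, $T^{-1/2}PT^{-1/2}$ has trace at most $66s/\kappa$, so at most that many of its eigenvalues exceed one. Hence at most $66s/\kappa$ further equations make $\Phi''\le0$. The left side of (4) is therefore at most $(1+5+66)s/\kappa=s/5$. ∎

### 4.3. Combining the Barriers

*Proof of Theorem 2.* Run Algorithm 1 with both barriers, starting from $\Gamma_v=1$ at every node that carries a matrix. By Propositions 2 and 3, a reported barrier must be a determinant barrier with $\Gamma_v<\Delta(A_v)$. In that case, double $\Gamma_v$ and restart from $w^0$.

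Throughout, $\Gamma_v<2\Delta(A_v)\le2\sqrt{m_v}$, so there are $O(N\log N)$ restarts. The function $\Gamma\mapsto\Gamma\log(640m_v/\Gamma^2)$ increases on $(0,2\sqrt{m_v}]$. In the last run, the two widths at $v$ are therefore at most
$$500\,\Delta(A_v)\log\frac{160m_v}{\Delta(A_v)^2}\qquad\text{and}\qquad2\kappa^2\sqrt{t_v}.$$
Proposition 1 completes the proof. ∎

### 4.4. Handling Few Features via Iterative Relaxation

The constant $C$ is large. The next bound is smaller than (1) as soon as $|\mathcal F|\ge3$ and $\gamma\ge2$. It extends the one-sided counting argument of Király et al. (2012) to exact cluster sizes.

**Theorem 3.** *A rounding with violation at most $|\mathcal F|+\alpha$ can be found in polynomial time.*

*Proof.* Minimize the cost over fractional assignments $z'$ with $\lfloor n_k(z)\rfloor\le n_k(z')\le\lceil n_k(z)\rceil$ and with the group constraints $n_{gk}(z')\ge n_{gk}(z)$, $g\in\mathcal R_k$. Repeat the following: take an optimal vertex, permanently fix its integral variables, and delete every group constraint whose fractional variables sum to at most $|\mathcal F|$. The cost never rises, and a deleted constraint is finally missed by at most $|\mathcal F|$. By (3), it suffices to show that every non-integral vertex allows a deletion.

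Suppose one does not. Let $n'$ points be fractionally assigned, so there are at least $2n'$ fractional variables. Let $\mu_k$ be the sum of the fractional variables of cluster $k$. Then $\sum_k\mu_k=n'$, and we consider only clusters with $\mu_k>0$.

Each remaining group constraint has fractional mass above $|\mathcal F|$, and each point lies in $|\mathcal F|$ groups. So cluster $k$ has fewer than $\mu_k$ group constraints. If a size bound of $k$ is tight, then $\mu_k$ is an integer, and $k$ has at most $\mu_k$ tight equations including its size equation.

With the $n'$ assignment equations, this gives at most $2n'$ tight equations on the fractional variables. Equality requires a tight size bound in every cluster considered. In that case the size equations and the assignment equations have the same sum, so they are dependent. The rank is thus below $2n'$, which is impossible at a vertex. ∎

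## 5. Lower Bounds and Intersectional Fairness

Fix $\alpha\in(0,1)$. The constructions below work with both Euclidean and squared Euclidean costs. They have $l=u$, so a rounding of an optimal solution of (2) is also a rounding of the feasible solution $z$ that we exhibit. To *pin* a point at a center means to place it there and assign it fully to that center in $z$. Each constructed group, together with its complement, forms a binary feature.

### 5.1. A Lower Bound for Every Family of Groups

We use a one-sided form of the volume argument of Lovász et al. (1986).

**Theorem 4.** *For every nonzero $0/1$ matrix $A$ there are an instance with $K=2$ and a feasible $z$ such that every rounding of $z$ has a violation above $\Delta(A)/\mathrm e-2$. The matrix $A_1$ consists of $A$ together with zero, unit and all-ones columns, and $\Delta(A)\le\Delta_1\le\frac32\Delta(A)$.*

*Proof.* Choose a $q\times q$ submatrix $W$ with $|\det W|=\Delta(A)^q$, and put $\delta=\Delta(A)/\mathrm e$. The simplex
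$$\Sigma=\{b\in\mathbb R^q:b\ge-\delta\mathbf 1,\ \mathbf 1^\top b\le0\}$$
has volume $(q\delta)^q/q!<|\det W|$. So $W^{-1}\Sigma$ has volume below one, and the closed set $\mathbb Z^q-W^{-1}\Sigma$ misses some rational $\xi\in[0,1]^q$. Thus
$$W(\bar\xi-\xi)\notin\Sigma\qquad\text{for all }\bar\xi\in\mathbb Z^q.\tag{7}$$

Place centers $c_1=-1$ and $c_2=1$ on the line. The rows of $A$ are the groups of $\mathcal R_1$, its columns are points, and $\mathcal R_2=\emptyset$. Place the point for the $j$th column of $W$ at $(\mathbf 1^\top W)_j/(2q^2)$, and give it $z_{j1}=\xi_j$. Pin the other columns at $c_2$. Add a point at $0$ that is in no group of $\mathcal R_1$, and split it so that both cluster sizes are integers.

Let $\mu_g\in[0,q]$ be the mass of group $g$ in cluster 1 so far, and take a large integer $u$. Pin at $c_1$:

- for each $g$, $q-\lfloor\mu_g\rfloor$ points belonging only to $g$;
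- $\lceil\alpha u\rceil-q$ points belonging to all groups.

Fill both clusters to size $l=u$ with pinned points in no group. This is possible for large $u$ because $\alpha<1$. Now $\alpha u\le n_{g1}(z)<\alpha u+2$ for all $g\in\mathcal R_1$.

For $x\in[-1,1]$ we have $D(x,c_1)-D(x,c_2)=\lambda x$, where $\lambda=2$ for distances and $\lambda=4$ for squared distances. Moving a pinned point costs $\lambda$, while all other points together can save at most $\lambda/2$. So a rounding moves no pinned point, and its values $\bar\xi$ on the columns of $W$ satisfy $\mathbf 1^\top W(\bar\xi-\xi)\le0$. By (7), some group loses more than $\delta$, and its violation exceeds $\delta-2$.

Finally, a nonsingular $r\times r$ submatrix of $A_1$ uses at most one added all-ones column. Expanding along the added columns bounds its absolute determinant by $r\Delta(A)^r$, and $r^{1/r}\le3/2$. ∎

**Corollary 1.** *For every $|\mathcal F|$, some instance requires violation above $\sqrt{|\mathcal F|}/8-2$.*

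*Proof.* Let $q+1$ be the largest power of two not exceeding $|\mathcal F|+1$. A Hadamard matrix of order $q+1$ yields a $q\times q$ binary matrix with absolute determinant $(q+1)^{(q+1)/2}/2^q$. Its determinant bound is at least $\sqrt{q+1}/2\ge\sqrt{|\mathcal F|/8}$. Apply Theorem 4 and add unconstrained features. ∎

### 5.2. The Price of Exact Cluster Sizes

The next construction follows the tree examples of Hoffman (see Matoušek 2013) and Pálvölgyi (2010). Doerr (2007) observed a related effect of hard constraints.

**Theorem 5.** *For every $m=2^q$ with $q\ge2$ even, there are an instance with $m_1=m$ and $\Delta_1=1$, and a feasible $z$, such that every rounding of $z$ has a violation above $\frac12\log m-1$. If the size bounds are relaxed by one, an integral assignment of the same cost has no violation.*

*Proof.* Take a complete binary tree of depth $q$. Its edges are points. Each leaf defines a group of $\mathcal R_1$, containing the edges on its path from the root. No other cluster has a fairness constraint.

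Put $c_1$ at the origin. Give each internal node $a$ its own coordinate vector $\mathbf e_a$ and a cluster with center $2\mathbf e_a$. Place the two child edges of $a$ at $\mathbf e_a$, and split each equally between cluster 1 and the cluster of $a$. For a large $u$, pin $\lceil\alpha u\rceil-q/2$ points belonging to all groups at $c_1$. Fill every cluster to size $l=u$ with pinned points in no group.

Then $n_{g1}(z)=\lceil\alpha u\rceil$ for all $g\in\mathcal R_1$. With the leaves ordered from left to right, the ones in each column of $A_1$ are consecutive. So $A_1$ is totally unimodular and $\Delta_1=1$.

The solution $z$ uses only nearest centers, so every rounding does too. The size bounds then force exactly one child edge of each node $a$ into the cluster of $a$. Follow these edges from the root to a leaf. The group of that leaf loses $q/2$, so its violation exceeds $q/2-1$.

For the last claim, assign to cluster 1 the edges of odd depth in the left half of the tree and the edges of even depth in the right half. Assign every other edge to the cluster of its parent. Cluster 1 keeps its size and all its group counts, and every other size changes by at most one. ∎

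Together with Corollary 1, this shows that the first term of Theorem 1 is tight at both ends of its range, $\Delta_k=1$ and $\Delta_k=\Theta(\sqrt{m_k})$.

### 5.3. Intersectional Fairness

Suppose the points have $d$ basic attributes, and every nonempty set of attributes is a sensitive feature. Then $|\mathcal F|=2^d-1$. The bound (1) is doubly exponential in $d$, and the square-root bound is of order $2^{d/2}$. The determinant term gives the correct rate. The same constant $2/\sqrt3$ appears in the work of Matoušek et al. (2020) on the discrepancy of Boolean subcubes.

**Theorem 6.** *Let $1/2<\alpha<1$. In this setting, Theorem 1 gives violation $O(d\,(2/\sqrt3)^d)$, for any numbers of attribute values. Some instances with binary attributes require violation $\Omega(d^{-2}(2/\sqrt3)^d)$ as $d\to\infty$.*

*Proof.* Any two groups of $\mathcal R_k$ intersect, since each holds more than half the mass of cluster $k$. So they agree on every attribute they share, and we can choose a reference value for each attribute that is consistent with all of them. In particular $m_k<2^d$.

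Identify a group with its attribute set $S$. Identify a point with the set $T$ of attributes on which it has the reference value. The corresponding entry of $A_k$ is $\mathbb I(S\subseteq T)$.

Take planar unit vectors $\phi_1,\psi_1,\phi_0,\psi_0$ at angles $0^\circ,30^\circ,60^\circ,90^\circ$. Then $\langle\phi_1,\psi_0\rangle=0$, and the other three products $\langle\phi_a,\psi_b\rangle$ equal $\sqrt3/2$. Hence
$$\mathbb I(S\subseteq T)=\Big(\frac2{\sqrt3}\Big)^d\Big\langle\bigotimes_{i=1}^d\phi_{\mathbb I(i\in S)},\ \bigotimes_{i=1}^d\psi_{\mathbb I(i\in T)}\Big\rangle.$$
A square matrix of inner products between two lists of unit vectors has absolute determinant at most one, by the Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities. So $\Delta_k\le(2/\sqrt3)^d$, and the upper bound follows.

For the lower bound we use the factorization norm $\gamma_2(A)$. It is the minimum, over $A=XY$, of the largest Euclidean row norm of $X$ times the largest Euclidean column norm of $Y$. We need three facts from Matoušek et al. (2020):

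1. $\gamma_2$ is a norm and is multiplicative under Kronecker products.
2. $\gamma_2(A)$ is at least the trace norm of $P^{1/2}AQ^{1/2}$ for all nonnegative diagonal $P,Q$ of trace one.
3. $\gamma_2(A)=O(\Delta(A)\log(2\operatorname{rank}A))$.

Let $J=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. Fact 2 with $P=\operatorname{diag}(\frac23,\frac13)$ and $Q=\operatorname{diag}(\frac13,\frac23)$ gives $\gamma_2(J)\ge2/\sqrt3$. The full matrix $[\mathbb I(S\subseteq T)]$ is $J^{\otimes d}$. Split its rows into blocks $A^{(j)}$ according to $|S|=j$. Since $\gamma_2(A^{(0)})=1$, Fact 1 gives some $j\ge1$ with $\gamma_2(A^{(j)})\ge((2/\sqrt3)^d-1)/d$. By Fact 3, $\Delta(A^{(j)})=\Omega(d^{-2}(2/\sqrt3)^d)$.

Apply Theorem 4 to $A^{(j)}$. The zero, unit and all-ones columns it adds are realized by $T=\emptyset$, by sets with $|T|=j$, and by $T=\{1,\dots,d\}$. The whole instance can therefore be described by $d$ binary attributes. ∎

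## 6. Conclusion

The fairness lost in rounding an MR-fair assignment, with cost and cluster sizes protected, is determined up to a logarithmic factor by the subdeterminants of the group incidence matrix. Its worst case is $\Theta(\sqrt{|\mathcal F|})$ in general and $(2/\sqrt3)^{d+o(d)}$ for intersectional majorities. These results take the centers and the sets $\mathcal R_k$ as given. We have not optimized the constants or run experiments, and Theorem 3 is the natural candidate for use inside MiniReL. It remains open whether the first term of Theorem 1 is tight for intermediate values of $\Delta_k$, and whether $m_k$ can be replaced there by $|\mathcal F|$ when $\alpha$ is small.

## Appendix A. Proof of Proposition 1

By (B2), $\Psi(w^0)\le4N^2$. We maintain the invariant that $w$ is safe for all barriers at busy nodes and that $\Psi(w)\le\Lambda:=4N^2+1$.

**Smoothness.** Each $M$ has nonnegative entries, so it has a nonnegative unit top eigenvector. The inner product of this vector with $\mathbf 1$ is at least one. Hence $\Phi\ge1/(1-\lambda_{\max}(M))$, and the invariant gives $M\preceq(1-1/\Lambda)I$.

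Consider $w+\theta h$, with $h$ supported on $L$ and $\|h\|\le2$. By (B4), there is an interval around $\theta=0$ of inverse polynomial length on which each $\sigma_r$ stays positive and each $\sigma_r^{-p}$ grows by a factor of at most $1+1/(2\Lambda)$. On this interval $M\preceq(1-1/(2\Lambda))I$.

Also by (B4), the first three derivatives of $\sigma_r^{-p}$ are at most $\mathrm{poly}(N)\,\sigma_r^{-p}$ in absolute value there. Since the $M_r$ are positive semidefinite, the corresponding derivatives of $M$ have polynomially bounded norm. The derivatives of $\Phi$ are built from products of these matrices and $(I-M)^{-1}$.

We may therefore fix an integer $Z\ge N$, polynomial in $N$, with the following property. For $|\theta|\le1/Z$, all $\sigma_r$ are positive, all $M\prec I$, and the first three derivatives of $\Psi(w+\theta h)$ are at most $Z$ in absolute value. Put $\tau=1/(1000Z^2)$.

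**One step.** All gradients and Hessians are rational. Symmetric Gaussian elimination tests (4) in polynomial time. Applied to the restriction of $\nabla^2\Psi$ to $U\cap\{w,\nabla\Psi\}^\perp$, it also finds the vector $h$ guaranteed by Lemma 1. Scale it so that $1/2\le\|h\|\le1$.

The space $U$ is defined by equations with coefficients in $\{0,\pm1\}$. By Cramer's rule, we can compute an integer basis of $U$ with entries at most $N!$ in absolute value. Round the coordinates of $h$ in this basis to multiples of $1/H$, where $H=N^2N!/\tau^2$. This gives $\tilde h\in U\cap H^{-1}\mathbb Z^E$ with $\|\tilde h-h\|\le\tau^2$. Negate both vectors if necessary, so that $\rho^\top\tilde h\le0$.

Move to $w+\theta\tilde h$, where $\theta$ is the largest value in $[0,\tau]$ that keeps the point in the cube. Call the step *full* if $\theta=\tau$ and *short* otherwise. A short step makes a live arc integral, so there are at most $N$ short steps.

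The step preserves net inflows and locked rows, and it does not raise the cost. Along the step each watched row has $\sigma_r>0$, so $d_r$ cannot reach $B$, by (B1). The new point is thus safe for the old live set, and by (B3) for the new one. Taylor's formula bounds the increase in $\Psi$ by
$$Z\tau^3+\tfrac32Z\tau^4+\tfrac16Z\tau^3\le3Z\tau^3.$$
Updating $L$, and dropping nodes that are no longer busy, does not increase $\Psi$.

**Number of steps.** Since $h\perp w$, a step changes $\|w\|^2$ by at least $\theta^2/9-2\sqrt N\tau^3$. A full step gains at least $\tau^2/10$, and a short step loses at most one. As $0\le\|w\|^2\le N$, at most $21N/\tau^2$ steps can be taken from points that satisfy the invariant. Together they raise $\Psi$ by at most $63NZ\tau<1$. So the invariant never fails, and the loop ends after polynomially many steps.

**Bit size.** Keep a common denominator of $w$ that is a multiple of $H/\tau$. A full step does not change it. A short step that stops at arc $e$ adds $(b-w_e)\tilde h/\tilde h_e$ with $b\in\{0,1\}$. It therefore multiplies the denominator by the integer $|H\tilde h_e|\le2H$. This happens at most $N$ times, so all iterates have polynomial bit size.

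**Final error.** In Step 3, the current $w$ is feasible for a flow problem with integer inflows and with bounds $0$ and $1$ on the live arcs. An integral optimum $\bar w$ exists and costs no more than $w$.

Fix a barrier and a signed row $r$. Consider the first moment at which the row is released or its node is not busy. At that moment $d_r<B$, because either $w=w^0$ or $w$ is safe for the preceding live set. Fewer than $\kappa$ arcs of the row are then live, and each later changes by less than one. Hence $d_r(\bar w)<B+\kappa$. Both signs of every row are included, so $\|A_v(\bar w-w^0)\|_\infty\le B+\kappa$. ∎
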